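\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\D}{\Diamond}
\newcommand{\B}{\Box}
\newcommand{\bd}{\blacklozenge}
\newcommand{\bb}{\blacksquare}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\LHS}{\mathsf{LHS}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\Fin}{\mathrm{FinSat}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\Tower}{\textsc{Tower}}
\newcommand{\lb}{\mathsf}

\begin{document}
\title{Logic of the Hide and Seek Game on Restricted Boards:
Decidability, Complexity, Finite Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LHS on Restricted Boards}
\institute{~}
\maketitle

\begin{abstract}
The logic $\LHS$ of the hide and seek game is undecidable when the game may be played on an arbitrary graph \cite{LGLT,ChenLi}. We ask which graphs are responsible for this, and we answer the question for every class of graphs that is closed under subgraphs and definable in monadic second-order logic. Over such a class, satisfiability and finite satisfiability are both elementary, both \Tower-complete, or both undecidable. They are decidable exactly when the class excludes, as a topological minor, some apex graph in which only the apex may have degree above three. They are elementary exactly when it also excludes some tree. The finite model property holds exactly when it excludes some fan. In particular, over planar graphs $\LHS$ is \Tower-complete and lacks the finite model property. It stays decidable if only a $K_5$ minor is forbidden, but not if only a subdivision of $K_5$ is forbidden.
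\end{abstract}

\section{Introduction}

The logic $\LHS$ goes back to the program of van Benthem and Liu on graph games \cite{vBL}, and was developed by Li, Ghosh, Liu and Tu \cite{LGLT}. It describes two players, Hider and Seeker, who walk along the edges of one graph. Each player has a modality and a stock of propositional variables, and a constant $I$ records that the two have met. Satisfiability is undecidable with several relations \cite{LGLT}. Chen and Li \cite{ChenLi} proved that one relation suffices for this, and that the fragment without $I$ is decidable and has the finite model property.

These results allow any graph as the board of the game. In graph theory, pursuit games are usually studied on particular boards, such as planar graphs \cite{AignerFromme}, graphs of bounded degree, and graphs without a given minor. The model that Chen and Li use for undecidability is close to planar: it is a subdivided grid together with a single `spy point' that sees the whole grid. This raises a question that seems not to have been considered. On which boards is $\LHS$ decidable, and how hard is it there?

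In this work we answer the question for all classes of boards that are closed under subgraphs and definable in monadic second-order logic. They include all minor-closed classes, and all classes given by finitely many forbidden subgraphs or topological minors. Three families of graphs determine the outcome (Theorem~\ref{thm:main} in Section~\ref{sec:basics}). First, we show that planar graphs of small degree with a spy point cause undecidability, that trees cause \Tower-hardness, and that fans destroy the finite model property (Section~\ref{sec:lower}). Then we prove a version for topological minors of Eppstein's theorem on diameter and treewidth \cite{Eppstein}, and obtain the finite model property whenever a fan is excluded (Section~\ref{sec:radius}). Next, we prove matching upper bounds on the complexity (Section~\ref{sec:upper}). Related work and open questions are discussed in Section~\ref{sec:conclusion}. The classification is the same for directed and for undirected boards.

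\section{Basics of the Logic and Its Boards}\label{sec:basics}

We recall the logic from \cite{LGLT,ChenLi}, and then state the classification.

\begin{definition}
The {\em language} $\mathcal L$ has left variables $p^l$ and right variables $p^r$:
\[
\phi::=p^l\mid p^r\mid I\mid\neg\phi\mid\phi\wedge\phi\mid\B\phi\mid\bb\phi .
\]
A {\em model} $\M=(W,R,V)$ consists of a non-empty set, a binary relation on it and a valuation. The Boolean clauses are as usual, and
\begin{center}
\begin{tabular}{r@{\quad iff\quad}l}
$\M,s,t\models p^l$ & $s\in V(p^l)$,\\
$\M,s,t\models p^r$ & $t\in V(p^r)$,\\
$\M,s,t\models I$ & $s=t$,\\
$\M,s,t\models\B\phi$ & $\M,s',t\models\phi$ whenever $Rss'$,\\
$\M,s,t\models\bb\phi$ & $\M,s,t'\models\phi$ whenever $Rtt'$.
\end{tabular}
\end{center}
\end{definition}

The duals of $\B$ and $\bb$ are $\D$ and $\bd$. The clauses translate $\phi$ into a first-order formula in two free variables whose quantifier rank is the modal depth of $\phi$.

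Graphs are simple and undirected. The {\em board} of $\M$ is the graph on $W$ in which distinct $u,v$ are adjacent if $Ruv$ or $Rvu$. Induction on formulas gives the first part of the next statement, and the second part is immediate.

\begin{proposition}\label{prop:local}
Let $\phi$ have modal depth at most $d$, and let $\M'$ be the submodel of $\M$ induced by the states reachable from $s$ or $t$ in at most $d$ steps. Then $\M,s,t\models\phi$ iff $\M',s,t\models\phi$. Each component of the board of $\M'$ has radius at most $3d+1$.
\end{proposition}

\begin{definition}
A class $\C$ of finite graphs is {\em admissible} if it is closed under subgraphs and is defined by a monadic second-order (MSO) sentence, which may quantify over vertices, edges and sets of either. A {\em $\C$-graph} is a possibly infinite graph all of whose finite subgraphs are in $\C$. A {\em $\C$-model} is a model whose board is a $\C$-graph. We write $\Sat(\C)$ and $\Fin(\C)$ for the sets of formulas satisfiable in a $\C$-model and in a finite $\C$-model. If they coincide, $\LHS$ has the {\em finite model property} (FMP) over $\C$.
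\end{definition}

A {\em subdivision} of a graph $H$ replaces its edges by internally disjoint paths of positive length. It is {\em $\ell$-short} if these lengths are at most $\ell$. We say that $\C$ {\em excludes} a finite graph $H$ if no subdivision of $H$ belongs to $\C$.

\begin{definition}
A {\em spy graph} is a finite graph $H$ with a vertex $s$ such that $H-s$ is planar and every vertex other than $s$ has degree at most $3$ in $H$. A {\em fan} is a finite path together with one more vertex adjacent to the whole path.
\end{definition}

Every fan is a spy graph. Let $\tow(0)=1$ and $\tow(k+1)=2^{\tow(k)}$. The class \Tower{} consists of the problems decidable in time $\tow(e(n))$ for some elementary function $e$. Hardness for it refers to elementary many-one reductions \cite{Schmitz}, and a \Tower-hard problem is not elementary.

\begin{theorem}\label{thm:main}
Let $\C$ be an admissible class.
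\begin{enumerate}
\item If $\C$ excludes no spy graph, then $\Sat(\C)$ is $\Pi^0_1$-complete and $\Fin(\C)$ is $\Sigma^0_1$-complete.
\item If $\C$ excludes some spy graph but no tree, both problems are \Tower-complete.
\item If $\C$ excludes some spy graph and some tree, both problems are elementary.
\item $\LHS$ has the FMP over $\C$ if and only if $\C$ excludes some fan.
\end{enumerate}
The same holds if $R$ must be symmetric and irreflexive, or symmetric and reflexive.
\end{theorem}

In particular, the formulas valid on the finite $\C$-models are recursively enumerable exactly when the admissible class $\C$ excludes a spy graph.

An {\em apex graph} is a graph that becomes planar when a suitable vertex is deleted.

\begin{corollary}
Let $\C$ be closed under minors. Then $\Sat(\C)$ and $\Fin(\C)$ are decidable iff some apex graph is not in $\C$, and elementary iff some tree is not in $\C$. The FMP holds iff some fan is not in $\C$.
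\end{corollary}
\begin{proof}
The class is given by finitely many forbidden minors \cite{RS}, so it is admissible. It excludes $H$ iff $H\notin\C$. Trees and spy graphs are apex graphs. Conversely, each apex graph is a minor of a spy graph: replace every vertex of the planar part by a path, attach its edges in cyclic order to different vertices of that path, and keep one more vertex for the edge to the apex.\qed
\end{proof}

\begin{example}
Each of the five outcomes allowed by Theorem~\ref{thm:main} occurs.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Boards & $\Sat$ and $\Fin$ & FMP\\
\hline
degree at most $k$ & elementary & yes\\
pathwidth at most $k$, for $k\ge2$ & elementary & no\\
forests & \Tower-complete & yes\\
outerplanar; planar; genus at most $k$; no $K_5$ minor & \Tower-complete & no\\
no $K_6$ minor; no subdivision of $K_5$ & undecidable & no\\
\hline
\end{tabular}
\end{center}
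For the last entry, note that a spy graph has at most one vertex of degree above $3$.
\end{example}

Definability cannot simply be dropped from the theorem. Let $X$ be an undecidable set of integers $n\ge3$, and take the graphs of degree at most $2$ that have no cycle with length in $X$. This class excludes a star, which is both a tree and a spy graph. But the formula asserting a closed walk through $n$ differently labelled states is satisfiable over it iff $n\notin X$.

\section{Undecidability and Other Lower Bounds}\label{sec:lower}

This section proves the negative parts of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $\C$ be admissible.
\begin{enumerate}
\item If $\C$ excludes no spy graph, then $\Sat(\C)$ is $\Pi^0_1$-complete and $\Fin(\C)$ is $\Sigma^0_1$-complete.
\item If $\C$ excludes no tree, then both problems are \Tower-hard.
\item If $\C$ excludes no fan, then the FMP fails over $\C$.
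\end{enumerate}
\end{theorem}

The hypotheses provide subdivisions whose paths may be too long for a formula to cross. Definability lets us shorten them.

\begin{lemma}\label{lem:short}
For every admissible $\C$ there is $\ell$ with the following property. If $H$ is a finite or countable graph and $\C$ excludes no finite subgraph of $H$, then some $\ell$-short subdivision of $H$ is a $\C$-graph.
\end{lemma}
\begin{proof}
Let $q$ be the quantifier rank of a sentence defining $\C$. Paths of positive length with two distinguished ends have finitely many MSO types of rank $q$. Choose $\ell$ so that each of these types is realized by a path of length at most $\ell$. By the MSO Ehrenfeucht--Fra\"iss\'e game, replacing a subdivided edge by a path of the same type preserves the rank $q$ type of the whole graph. For finite $H$, we take a subdivision in $\C$ and shorten its paths one at a time.

For infinite $H$, identify the $\ell$-short subdivisions with the points of the compact space $\{1,\dots,\ell\}^{E(H)}$. For each finite $H_0\subseteq H$, the points that turn $H_0$ into a member of $\C$ form a non-empty closed set. Since $\C$ is closed under subgraphs, these sets have the finite intersection property. Any common point will do.\qed
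\end{proof}

Fix $\C$ and $\ell$. Each formula below uses finitely many {\em labels}, and a label $\lb a$ comes with variables $\lb a^l$ and $\lb a^r$. The label $\lb o$ is reserved for subdividing vertices. Put
\[
\D_{\lb a}\phi:=\bigvee_{0\le j<\ell}\delta^j\big(\D(\lb a^l\wedge\phi)\big),
\qquad\text{where }\delta(\psi):=\D(\lb o^l\wedge\psi).
\]
Define $\bd_{\lb a}$ in the same way from $\bd$ and the right variables, and let $\B_{\lb a},\bb_{\lb a}$ be the duals. A model is {\em balanced} if $V(\lb a^l)=V(\lb a^r)$ for each label. In a balanced model, $\D_{\lb a}$ and $\bd_{\lb a}$ move the two players along the same relation $R_{\lb a}$. Here $v\in R_{\lb a}(u)$ iff $v$ has label $\lb a$ and is reached from $u$ by a walk of $1$ to $\ell$ steps whose inner states have label $\lb o$.

For $\phi$ of modal depth $d$, let $\phi^+:=I\wedge B_d\wedge\phi$, where
\[
B_0:=\bigwedge_{\lb a}(\lb a^l\leftrightarrow\lb a^r),\qquad
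B_{j+1}:=B_0\wedge\B\bd(I\wedge B_j).
\]

\begin{lemma}\label{lem:balance}
If $\phi$ holds at a pair $(s,s)$ of a balanced model, so does $\phi^+$. If $\phi^+$ has a (finite) model, then $\phi$ holds at a pair $(s,s)$ of a (finite) balanced model.
\end{lemma}
\begin{proof}
At $(s,s)$, the formula $B_d$ says that left and right labels agree on all states within $d$ steps of $s$. This gives the first claim. For the second, reset each $V(\lb a^r)$ to $V(\lb a^l)$ and use Proposition~\ref{prop:local}.\qed
\end{proof}

All our models arise as follows. We take a graph $H$ as in Lemma~\ref{lem:short}, whose vertices carry labels other than $\lb o$. We pass to the subdivision given by the lemma, give the new vertices the label $\lb o$ only, and let $R$ be adjacency, with or without all loops. The result is a balanced $\C$-model $\M_H$, which is finite if $H$ is. If $\lb a\ne\lb o$ and a vertex $u$ of $H$ lacks the label $\lb a$, then $R_{\lb a}(u)$ is the set of neighbours of $u$ in $H$ with label $\lb a$. We will evaluate the modalities indexed by $\lb a$ only at such vertices, so our formulas can be checked directly on $H$.

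Let $\T$ be a finite set of Wang tiles and $\sharp$ a distinguished colour. For $1\le m,n\le\omega$, a {\em framed tiling} of size $m\times n$ puts a tile at each $(i,j)$ with $i<m$ and $j<n$. Touching sides must have equal colours, and a side must have colour $\sharp$ exactly when it touches no other tile. We use two standard facts.
\begin{itemize}
\item[(T1)] The existence of a framed tiling is $\Pi^0_1$-hard.
\item[(T2)] For a fixed one-tape Turing machine, a tile set $\T_w$ is computable in polynomial time from the input $w$ such that $\T_w$ has a finite framed tiling iff $w$ is accepted. If this takes $t$ steps, there is one with $m,n=O(|w|+t+1)$.
\end{itemize}
For (T1), take an instance of the $\mathbb N\times\mathbb N$ tiling problem \cite{Robinson} that does not use $\sharp$, and add copies of each tile with the left side, the lower side or both recoloured $\sharp$. Fact (T2) is the usual coding of configurations by rows \cite{Boas}: the first row spells $w$ and any number of blanks, the head cannot cross the frame, and only an accepting row can be closed from above.

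A tile $\sigma$ {\em fits to the right of} $\tau$ if $\mathrm{right}(\tau)=\mathrm{left}(\sigma)\ne\sharp$, the two tiles agree on whether the upper side is $\sharp$, and they agree on whether the lower side is $\sharp$. {\em Fitting above} is defined symmetrically.

One formula will serve for both undecidability and \Tower-hardness. It has a parameter $\eps$, which tells when two corners of cells count as the same point. This parameter is either $I$ or one of the formulas
\[
E_0:=\top,\qquad
E_{j+1}:=\B_{\lb b_j}\bd_{\lb b_j}E_j\wedge\bb_{\lb b_j}\D_{\lb b_j}E_j .
\]
In a balanced model, $E_{j+1}$ holds at $(u,v)$ iff $R_{\lb b_j}(u)$ and $R_{\lb b_j}(v)$ meet the same $E_j$-classes. By induction, $E_k$ defines an equivalence relation with at most $\tow(k)$ classes. Its length is $2^{O(k)}$.

The remaining labels are the tiles and $\lb c,\lb x_0,\lb x_1,\lb y_0,\lb y_1,\lb p$. For $\kappa=\alpha\beta\in\{0,1\}^2$, let $\D_\kappa:=\D_{\lb x_\alpha}\D_{\lb y_\beta}\D_{\lb p}$, and similarly for the other three operators. The states that $\D_\kappa$ reaches from $u$ are the {\em $\kappa$-corners} of $u$. We abbreviate
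\[
\langle\kappa,\kappa'\rangle:=\D_\kappa\bd_{\kappa'}\eps,\qquad
[\kappa,\kappa']:=\B_\kappa\bb_{\kappa'}\eps .
\]
Let $\phi_\T(\eps)$ be the conjunction of the three groups below. When it is evaluated at $(s,s)$, we call the members of $R_{\lb c}(s)$ {\em cells}.

\medskip\noindent\textbf{Group 1 (Cells):}
\begin{itemize}
\item[] (C1) $\D_{\lb c}\bigvee\{\tau^l:\mathrm{left}(\tau)=\mathrm{down}(\tau)=\sharp\}$
\item[] (C2) $\B_{\lb c}\big(\bigvee_\tau(\tau^l\wedge\bigwedge_{\sigma\ne\tau}\neg\sigma^l)\wedge\bigwedge_\kappa\D_\kappa\top\big)$
\end{itemize}
So some cell can serve as the origin, and each cell has one tile and corners of all four kinds.

\medskip\noindent\textbf{Group 2 (Neighbours):}
\begin{itemize}
\item[] (N1) $\B_{\lb c}\big(\bigvee\{\tau^l:\mathrm{right}(\tau)\ne\sharp\}\to\bd_{\lb c}[10,00]\big)$
\item[] (N2) $\B_{\lb c}\big(\bigvee\{\tau^l:\mathrm{up}(\tau)\ne\sharp\}\to\bd_{\lb c}[01,00]\big)$
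\end{itemize}
These supply right and upper neighbours until the frame is reached.

\medskip\noindent\textbf{Group 3 (Pairs of cells):}
\begin{itemize}
\item[] (P1) $\B_{\lb c}\bb_{\lb c}\big(\langle10,00\rangle\to[11,01]\wedge\bigvee\{\tau^l\wedge\sigma^r:\sigma\text{ fits to the right of }\tau\}\big)$
\item[] (P2) $\B_{\lb c}\bb_{\lb c}\big(\langle01,00\rangle\to[11,10]\wedge\bigvee\{\tau^l\wedge\sigma^r:\sigma\text{ fits above }\tau\}\big)$
\item[] (P3) $\B_{\lb c}\bb_{\lb c}\big(\langle10,10\rangle\vee\langle01,01\rangle\to[00,00]\big)$
\end{itemize}
By (P1) and (P2), neighbours share a whole side and carry fitting tiles. Formula (P3) prevents a row or a column from running into itself.

\begin{lemma}\label{lem:sound}
If $\phi_\T(\eps)$ holds at a pair $(s,s)$ of a balanced model, then $\T$ has a framed tiling in which $m$ and $n$ are at most the number of $\eps$-classes.
\end{lemma}
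\begin{proof}
For each cell $u$ and each $\kappa$, choose a $\kappa$-corner of $u$ and let $u_\kappa$ be its $\eps$-class. For cells $u,v$, write $u\to v$ if $u_{10}=v_{00}$, and $u\uparrow v$ if $u_{01}=v_{00}$.

Take $u(0,0)$ from (C1). By (N1) there is a sequence $u(0,0)\to u(1,0)\to\cdots$ that stops only when a tile with right side $\sharp$ is reached. Let $m\le\omega$ be its length. We claim that the classes $u(i,0)_{00}$ are distinct. Otherwise take $i<i'$ with equal classes and $i$ least. If $i>0$, then $u(i-1,0)_{10}=u(i'-1,0)_{10}$, and (P3) contradicts the choice of $i$. If $i=0$, then $u(i'-1,0)\to u(0,0)$, which contradicts (P1) because the left side of $u(0,0)$ is $\sharp$. This proves the bound on $m$. A column $u(0,0)\uparrow u(0,1)\uparrow\cdots$ of length $n$ is obtained and bounded in the same way.

We fill in the other positions by induction on the sum of the coordinates. Suppose that $u(i,j)\to u(i+1,j)$ and $u(i,j)\uparrow u(i,j+1)$. The upper side of $u(i,j)$ is not $\sharp$ by (P2), so neither is that of $u(i+1,j)$ by (P1). Hence (N2) gives a cell $z$ with $u(i+1,j)\uparrow z$. By (P1) and (P2),
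\[
z_{00}=u(i+1,j)_{01}=u(i,j)_{11}=u(i,j+1)_{10}.
\]
So $u(i,j+1)\to z$, and we put $u(i+1,j+1):=z$.

The tiles at adjacent positions fit, so no inner side is $\sharp$. Each boundary line of the region has a side of colour $\sharp$ at $(0,0)$, $(m-1,0)$ or $(0,n-1)$, and fitting propagates this colour along the line.\qed
\end{proof}

\begin{lemma}\label{lem:complete}
Let $\T$ have a framed tiling of size $m\times n$.
\begin{enumerate}
\item If $\C$ excludes no spy graph, then $\phi_\T(I)^+$ has a $\C$-model, which is finite if $m$ and $n$ are.
\item If $\C$ excludes no tree and $(m+1)(n+1)\le\tow(k)$, then $\phi_\T(E_k)^+$ has a finite $\C$-model.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $H$ be the union of the paths
\[
s,\quad c_{ij},\quad x^\alpha_{ij},\quad y^\beta_{i+\alpha,j+\beta},\quad p_{i+\alpha,j+\beta}
\qquad(i<m,\ j<n,\ \alpha,\beta\in\{0,1\}).
\]
The last four vertices of such a path have the labels $\lb c,\lb x_\alpha,\lb y_\beta,\lb p$, and $c_{ij}$ also has the tile at $(i,j)$. All vertices except $s$ have degree at most $3$. We get a plane straight-line drawing of $H-s$ by placing $p_{ij}$, $y^\beta_{ij}$, $x^\alpha_{ij}$ and $c_{ij}$ at
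\[
(i,j),\quad (i,\,j+\tfrac14-\tfrac\beta2),\quad
(i+\tfrac14+\tfrac\alpha2,\,j+\tfrac12),\quad (i+\tfrac12,\,j+\tfrac12).
\]
So every finite subgraph of $H$ lies in a spy graph, and $\M_H$ is defined.

The cells are the $c_{ij}$, and each has one corner of each kind. The $\alpha\beta$-corner of $c_{ij}$ and the $\alpha'\beta'$-corner of $c_{i'j'}$ satisfy $\eps$ iff
\[
(i+\alpha,\,j+\beta)=(i'+\alpha',\,j'+\beta').\tag{$*$}
\]
Thus the antecedents in Group 3 say that the second cell is the right neighbour of the first, its upper neighbour, and the same cell, respectively. All three groups now hold at $(s,s)$ because the tiling is framed, and Lemma~\ref{lem:balance} applies.

(2) Give each cell private corners, by using the paths $s,c_{ij},x^\alpha_{ij},y^{\alpha\beta}_{ij},p^{\alpha\beta}_{ij}$ with labels as before. This is a tree. Let $S_0=\{\emptyset\}$ and $S_{h+1}=\mathcal P(S_h)$, so that $|S_k|=\tow(k)$. Assign distinct members of $S_k$ to the points of $\{0,\dots,m\}\times\{0,\dots,n\}$. Give $p^{\alpha\beta}_{ij}$ height $k$, and let its {\em name} be the set assigned to $(i+\alpha,j+\beta)$. Recursively, a vertex of height $h+1$ and name $X$ receives, for each $Y\in X$, a new child with label $\lb b_h$, height $h$ and name $Y$.

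The result is a finite tree $H$. By induction, $E_h$ holds in $\M_H$ at two vertices of height $h$ iff their names are equal. So ($*$) describes $\eps=E_k$ on corners, and we finish as in (1).\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
(1) By Lemmas~\ref{lem:balance}--\ref{lem:complete}, $\phi_\T(I)^+$ is in $\Sat(\C)$ iff $\T$ has a framed tiling, and in $\Fin(\C)$ iff it has a finite one. Hardness follows from (T1) and (T2). Membership in $\C$ is decidable, so $\Fin(\C)$ is $\Sigma^0_1$. The $\C$-models are axiomatized by the decidable set of first-order sentences that forbid the finite graphs outside $\C$ as subgraphs. Hence $\Sat(\C)$ is $\Pi^0_1$.

(2) Take a machine running in time $\tow(e(|w|))$, with $e$ elementary. From $w$ we compute a number $k$ of elementary size such that the tiling in (T2), if it exists, has $(m+1)(n+1)\le\tow(k)$. The formula $\phi_{\T_w}(E_k)^+$ is computable in elementary time. If $w$ is accepted, it has a finite $\C$-model by Lemma~\ref{lem:complete}. If it has any model, then $\T_w$ has a finite framed tiling by Lemmas~\ref{lem:balance} and~\ref{lem:sound}, so $w$ is accepted.

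(3) Take labels $\lb z,\lb a_0,\lb a_1,\lb a_2$, with indices modulo $3$. Let $\chi$ be the conjunction of $\D_{\lb a_0}\lb z^l$ and, for each $i$, the two formulas
\[
\B_{\lb a_i}\D_{\lb a_{i+1}}(\neg\lb z^l\wedge\bd_{\lb a_{i+1}}I),\qquad
\B_{\lb a_i}\bb_{\lb a_i}(\D_{\lb a_{i+1}}\bd_{\lb a_{i+1}}I\to I).
\]
Let $H$ be a ray $v_0v_1\cdots$ together with a vertex $s$ adjacent to all of it. Label $v_n$ by $\lb a_n$, and $v_0$ also by $\lb z$. Finite subgraphs of $H$ lie in fans, and $\M_H,s,s\models\chi^+$.

Conversely, let $\chi$ hold at $(s,s)$ in a balanced model. The first displayed formula yields states $u_n\in R_{\lb a_n}(s)$ with $u_{n+1}\in R_{\lb a_{n+1}}(u_n)$, such that $u_n$ has label $\lb z$ iff $n=0$. If $u_{3i}=u_{3j}$ with $i<j$, repeated use of the second formula gives $u_0=u_{3(j-i)}$, which is impossible. By Lemma~\ref{lem:balance}, $\chi^+$ has no finite model.\qed
\end{proof}

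\section{Bounded Radius and the Finite Model Property}\label{sec:radius}

By Proposition~\ref{prop:local}, only boards of bounded radius matter. Eppstein \cite{Eppstein} showed that a graph of small radius and large treewidth has a given apex graph as a minor. Our classes need not be closed under contraction, so we have to find a subdivision. Like Eppstein, we use the levels of a breadth-first search tree.

\begin{lemma}\label{lem:spy}
For each spy graph $H$ there is $N\ge2$ such that the following holds for all $r\ge1$ and all finite graphs $G$ of radius at most $r$. If $G$ has the square grid of side $N^{r(r+1)}$ as a minor, then $G$ contains a subdivision of $H$. If $H$ is a fan, it suffices that $G$ has a path on $N^{r(r+1)}$ vertices.
\end{lemma}
\begin{proof}
Draw $H-s$ in the unit square, with its vertices as small disjoint squares centred on the diagonal and its edges as disjoint axis-parallel polygonal arcs. All corners can be taken rational. Scaling gives $N\ge2$ such that $H-s$ is a minor of the $N\times N$ grid, with every branch set meeting the diagonal.

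Put $K=N^r$. Fix in $G$ the branch sets of a grid minor of side $K^{r+1}$, and a breadth-first search tree of depth at most $r$. The {\em level} of a vertex is its distance from the root. Call a square subgrid {\em $i$-deep} if all vertices in its branch sets have level at least $i$. The whole grid is $0$-deep. Take the largest $i\le r$ for which there is an $i$-deep square subgrid $Q$ of side $K^{r+1-i}$.

The diagonal of $Q$ is covered by $K$ disjoint square blocks of side $K^{r-i}$. None of them is $(i+1)$-deep: this follows from the choice of $i$ if $i<r$, and is trivial if $i=r$. So we can pick a vertex of level $i$ from the branch sets of each block. These $K$ vertices are the leaves of the tree formed by their paths to the root. As $K>(N-1)^r$, some vertex $z$ of that tree has at least $N$ children. We obtain $N$ paths from $z$ to picked vertices, disjoint except for $z$. All their vertices but the last have level below $i$, and so avoid the branch sets of $Q$.

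These paths end in $N$ different blocks. Split the rows of $Q$ into $N$ intervals, each containing the rows of one of these blocks, and split the columns in the same way. Merging each of the $N^2$ rectangles gives an $N\times N$ grid minor in which every diagonal branch set contains the end of one path. By the choice of $N$, we get a minor $H-s$ in $G$ whose branch sets $B_v$ each contain the end of a path and avoid the other vertices of the paths.

For each edge $vv'$ of $H-s$, choose an edge of $G$ between $B_v$ and $B_{v'}$. For each edge $sv$, choose a path from $z$ that ends in $B_v$. At most three chosen edges and paths end in the connected set $B_v$. Their ends can therefore be joined inside $B_v$ to one vertex by possibly trivial paths that are otherwise disjoint. The result is a subdivision of $H$, with $z$ in the role of $s$.

For a fan, let $N\ge2$ be at least the number of vertices on its path. Run the same argument with subpaths in place of square subgrids and blocks. The $N$ paths from $z$, together with the subpath $Q$, contain a subdivision of the fan.\qed
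\end{proof}

We use two known results. A finite graph of treewidth above $20^{2n^5}$ has the $n\times n$ grid as a minor \cite{RST}. An infinite graph has treewidth at most $k$ if all its finite subgraphs do \cite{KrizThomas}. Moreover, a finite subgraph of a graph of radius at most $r$ extends to a finite subgraph of radius at most $r$, by adding shortest paths to a centre. So Lemma~\ref{lem:spy} gives the following.

\begin{corollary}\label{cor:width}
Let $\C$ be admissible. If $\C$ excludes a spy graph, there is an elementary function $f$ such that every $\C$-graph whose components have radius at most $r$ has treewidth at most $f(r)$. If $\C$ excludes a fan, the paths of such a graph have bounded length.
\end{corollary}

From now on, a {\em structure} has one binary relation $R$ and finitely many unary predicates, and it may be empty. Distances and paths refer to its board. We write $\equiv_q$ for agreement on first-order sentences of quantifier rank at most $q$. For a tuple $\bar z$ of distinct elements, $\fA\setminus\bar z$ arises from $\fA$ by deleting $\bar z$ and adding predicates for the successors and for the predecessors of each $z_i$. Ehrenfeucht--Fra\"iss\'e games give two standard facts.
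\begin{itemize}
\item[(E1)] If $\bar z$ and $\bar z'$ have the same atomic type and $\fA\setminus\bar z\equiv_q\fB\setminus\bar z'$, then $(\fA,\bar z)\equiv_q(\fB,\bar z')$.
\item[(E2)] The $\equiv_q$-class of a disjoint union depends only on how many summands, counted up to $q$, lie in each $\equiv_q$-class.
\end{itemize}

\begin{lemma}\label{lem:finite}
If the paths of $\fA$ have bounded length, then for each $q\ge1$ some finite induced substructure of $\fA$ is $\equiv_q$-equivalent to $\fA$.
\end{lemma}
\begin{proof}
We use induction on the largest number of vertices on a path, for all signatures at once. The empty structure is trivial. Suppose that $\fA$ is connected, and let $\bar z$ list a longest path. Any two longest paths of a connected graph meet, so the induction hypothesis applies to $\fA\setminus\bar z$. Add $\bar z$ to the finite substructure it provides, and use (E1). In general, treat each component in this way, retain $q$ components from each of the finitely many $\equiv_q$-classes (all of them if there are fewer), and use (E2).\qed
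\end{proof}

\begin{theorem}\label{thm:fmp}
If an admissible class $\C$ excludes a fan, then $\LHS$ has the FMP over $\C$.
\end{theorem}
\begin{proof}
Let $\phi$ hold at $(s,t)$ in a $\C$-model. By Proposition~\ref{prop:local} and Corollary~\ref{cor:width}, we may assume that its paths have bounded length. Keep only the variables of $\phi$, mark $s$ and $t$ by two new predicates, and apply Lemma~\ref{lem:finite} with $q=|\phi|+2$. The finite submodel obtained is a $\C$-model and satisfies $\phi$ at $(s,t)$.\qed
\end{proof}

\section{Decidability and Elementary Complexity}\label{sec:upper}

We now turn to the upper bounds. The {\em alternation depth} of a first-order or MSO formula is the largest number of changes between $\exists$ and $\forall$ along a branch of its negation normal form. Let $\mathcal K_k$ be the class of finite or countable $\C$-models whose boards have treewidth at most $k$. The next lemma is a quantitative form of a classical decidability result \cite{Courcelle,Seese}. It is proved in Appendix A.

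\begin{lemma}\label{lem:rabin}
Fix an admissible $\C$. Given $k$ and a first-order formula $\alpha(x,y)$, one can decide whether $\alpha$ is satisfiable in $\mathcal K_k$, and whether it is satisfiable in a finite member of $\mathcal K_k$. The time needed is $\tow(e(k+|\alpha|))$ for an elementary $e$. For any fixed bound on the alternation depth of $\alpha$, it is elementary in $k+|\alpha|$.
\end{lemma}

\begin{theorem}\label{thm:tower}
If an admissible class $\C$ excludes a spy graph, then $\Sat(\C)$ and $\Fin(\C)$ are in \Tower.
\end{theorem}
\begin{proof}
Given $\phi$, let $k=f(3|\phi|+1)$. By the L\"owenheim--Skolem theorem, Proposition~\ref{prop:local} and Corollary~\ref{cor:width}, $\phi$ has a (finite) $\C$-model iff it has a (finite) model in $\mathcal K_k$. Apply Lemma~\ref{lem:rabin} to the translation of $\phi$.\qed
\end{proof}

For an elementary bound we need a translation of bounded alternation depth. Gajarsk\'y et al.\ \cite{GPSST} proved that such formulas, of elementary length, exist on finite graphs that exclude a tree. We need them on infinite models too, and we need to compute them. The next three lemmas follow the strategy of \cite{GPSST} without assuming finiteness.

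\begin{definition}
Let $r,\mu\ge1$. Only the empty graph has {\em $(r,\mu)$-rank} $0$. A graph has $(r,\mu)$-rank at most $i+1$ if, from the subgraph induced by any ball of radius $r$, one can delete at most $\mu$ vertices to get a graph of $(r,\mu)$-rank at most $i$.
\end{definition}

By induction on $i$, having rank at most $i$ is inherited by subgraphs.

\begin{lemma}\label{lem:rank}
Let $T$ be a tree with $h$ vertices, and let $G$ be a possibly infinite graph containing no subdivision of $T$. For each $r\ge1$, $G$ has $(r,(rh)^r)$-rank at most $h$.
\end{lemma}
\begin{proof}
Let $A_0$ be the set of all vertices. Let $A_{i+1}$ consist of the vertices $v$ from which there are $rh$ paths to $A_i$, of lengths between $1$ and $r$, that are disjoint except for $v$.

Suppose that $A_h\ne\emptyset$. Root $T$ and embed it vertex by vertex, sending vertices of depth $j$ into $A_{h-j}$ and edges to paths of length at most $r$. When a child is to be added, fewer than $rh$ vertices are in use. So one of the $rh$ paths from the image of the parent meets them only in its first vertex. This produces a subdivision of $T$. Hence $A_h=\emptyset$.

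It remains to show that $G-A_i$ has rank at most $i$, which is clear for $i=0$. Take a ball of radius $r$ in the graph $G-A_{i+1}$. In a breadth-first search tree of the ball, keep only the paths from the centre to vertices of $A_i$. Each remaining vertex has fewer than $rh$ children, since it is not in $A_{i+1}$. So the ball has at most $\sum_{j\le r}(rh-1)^j\le(rh)^r$ vertices in $A_i$. Deleting them leaves a subgraph of $G-A_i$, and the induction goes through.\qed
\end{proof}

Write $\fA_r(\bar a)$ for the substructure induced by the elements within distance $r$ of $\bar a$, with $\bar a$ distinguished. Given $q\ge1$, put $\rho=7^q$ and $q'=q^2+7^q$. The {\em local type} of $a$ is the $\equiv_{q'}$-class of $\fA_\rho(a)$. We use Gaifman's theorem \cite{Gaifman} in the following form. Since the size of $q'$ matters, a proof is given in Appendix B.

\begin{lemma}\label{lem:gaifman}
Suppose that, for all $k\le q$, all $d\le\rho$ and all sets $J$ of local types, $\fA$ and $\fB$ agree on whether there are $k$ elements with local types in $J$ and pairwise distances above $d$. Then $\fA\equiv_q\fB$.
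\end{lemma}

A {\em $q$-description} of $\fA$ is a first-order sentence that is true in $\fA$ and all of whose models are $\equiv_q$-equivalent to $\fA$.

\begin{lemma}\label{lem:describe}
For each $h$ there are a constant $c_h$ and elementary functions $r_h,e_h$ with the following property. If $\fA$ has $u$ unary predicates and its board has $(r,\mu)$-rank at most $h$ for some $r\ge r_h(q)$, then $\fA$ has a $q$-description of alternation depth at most $c_h$ and length at most $e_h(q+u+\mu)$.
\end{lemma}
\begin{proof}
For $h=0$ use $\neg\exists x\,(x=x)$. For the step to $h+1$, put $r_{h+1}(q)=\max(\rho,r_h(q'))$. Note that `distance at most $d$' is expressed by an existential formula with at most $d$ quantifiers.

Let $a\in\fA$. There is a tuple $\bar z$ of at most $\mu+1$ distinct elements of $\fA_\rho(a)$, starting with $a$, such that $\fA_\rho(a)\setminus\bar z$ has rank at most $h$. This structure has at most $u+2\mu+2$ unary predicates. Let $\theta_a$ be its $q'$-description from the induction hypothesis. Let $\lambda_a(x)$ say that there is a tuple $\bar w$ such that
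\begin{itemize}
\item $\bar w$ starts with $x$, lies within distance $\rho$ of $x$, and has the atomic type of $\bar z$;
\item $\theta_a$ holds when its quantifiers are restricted to the elements outside $\bar w$ within distance $\rho$ of $x$, and its new predicates are read as the successors and predecessors of the $w_i$.
\end{itemize}
Then $a$ satisfies $\lambda_a$. By (E1), any element of any structure that satisfies $\lambda_a$ has the local type of $a$. The formulas $\lambda_a$ have elementary length, so up to renaming of variables they form a set $\Lambda$ of elementary size.

Let $\theta$ state that every element satisfies a member of $\Lambda$. Let it also state, for all $k\le q$, $d\le\rho$ and $\Lambda'\subseteq\Lambda$, that there are or that there are not $k$ elements satisfying $\bigvee\Lambda'$ with pairwise distances above $d$, whichever is true in $\fA$. In any model of $\theta$, an element has its local type in $J$ iff it satisfies some $\lambda_a$ for which the local type of $a$ is in $J$. So $\theta$ is a $q$-description of $\fA$ by Lemma~\ref{lem:gaifman}. Its length is elementary in $q+u+\mu$, and its alternation depth exceeds $c_h$ by at most an absolute constant.\qed
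\end{proof}

\begin{corollary}\label{cor:translate}
For each finite tree $T$ there are a constant $c$ and an increasing elementary function $e$ with the following property. On the models whose boards contain no subdivision of $T$, each $\psi\in\mathcal L$ is equivalent to a first-order formula in the same predicates, of alternation depth at most $c$ and length at most $e(|\psi|)$.
\end{corollary}
\begin{proof}
View a pointed model as a structure, with the variables of $\psi$ and two predicates that mark the positions of the players. Let $h$ be the number of vertices of $T$, and put $q=|\psi|+2$, $r=r_h(q)$ and $\mu=(rh)^r$. By Lemmas~\ref{lem:rank} and~\ref{lem:describe}, each of the structures in question has a $q$-description of elementary length and alternation depth at most $c_h$. Take the disjunction of the descriptions of those that satisfy $\psi$. Up to renaming, it has elementarily many disjuncts. It defines $\psi$ on these structures, because the truth of $\psi$ is invariant under $\equiv_q$. Finally, replace the two marks by equality with fresh variables $x$ and $y$.\qed
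\end{proof}

This proof does not say how to find the formula. We can find it because, on bounded treewidth, the equivalence of such formulas can be tested.

\begin{theorem}\label{thm:elementary}
If an admissible class $\C$ excludes a spy graph and a tree, then $\Sat(\C)$ and $\Fin(\C)$ are elementary.
\end{theorem}
\begin{proof}
Take $c$ and $e$ from Corollary~\ref{cor:translate}. Given $\phi$, let $k=f(3|\phi|+1)$. Call a first-order formula $\alpha(x,y)$ in the predicates of $\phi$ {\em small} if it has alternation depth at most $c$ and length at most $e(|\phi|)$. Working from the atoms upwards, we compute for each subformula $\psi$ of $\phi$ a small formula $\psi^*$ equivalent to $\psi$ on $\mathcal K_k$.

First apply the truth clause of $\psi$ to the formulas already computed. For instance, $\psi=\B\chi$ gives $\forall z\,(Rxz\to\chi^*(z,y))$. The result $\beta$ is equivalent to $\psi$ on $\mathcal K_k$, has elementary length, and has alternation depth at most $c+1$. Then run through all small formulas $\alpha$, and test by Lemma~\ref{lem:rabin} whether $\neg(\alpha\leftrightarrow\beta)$ is unsatisfiable in $\mathcal K_k$. By Corollary~\ref{cor:translate}, some $\alpha$ passes the test, and we take it as $\psi^*$.

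Since every $\psi^*$ is small, neither length nor alternation depth accumulates. So there are elementarily many tests, each taking elementary time. A last use of Lemma~\ref{lem:rabin} decides whether $\phi^*$ has a model, or a finite model, in $\mathcal K_k$. As in Theorem~\ref{thm:tower}, this answers the question for $\phi$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Combine Theorems~\ref{thm:lower}--\ref{thm:elementary}. For the last sentence, recall that the models $\M_H$ are symmetric and may be taken irreflexive or reflexive. These conditions are also preserved by induced submodels, and they can be added as a fixed first-order conjunct in each of the upper bounds.\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

{\em Summary}\; We have classified $\LHS$ over all subgraph-closed, MSO-definable classes of boards. Within this range, subdivided spy graphs are the only source of undecidability, so a planar structure with a spy point, as in \cite{ChenLi}, cannot be avoided. Once a spy graph is excluded, trees separate the elementary cases from the \Tower-complete ones, with nothing in between. Fans decide the finite model property.

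\medskip\noindent{\em Related Work}\; The closest results are the undecidability theorems of \cite{LGLT,ChenLi}, which concern the class of all boards. Spy points are due to Blackburn and Seligman \cite{BS}. For hybrid logic with the binder, ten Cate and Franceschet \cite{tCF} proved decidability on models of bounded out-degree, which anticipates our case of bounded degree. Transitive and linear frames are treated in \cite{MSSW}. G\"oller, Jung and Lohrey \cite{GJL} proved that $\mathsf{K\times K}$ is non-elementary by comparing trees that encode large numbers. The hardness on forests is essentially their phenomenon, although our reduction uses arbitrary names in place of counters.

Seese \cite{Seese} showed that a decidable MSO theory with edge quantifiers requires bounded treewidth. For $\LHS$ only the treewidth of balls matters, a parameter that Frick and Grohe \cite{FG} used for model checking. On minor-closed classes, bare decidability already follows by combining Proposition~\ref{prop:local} with \cite{Eppstein} and \cite{Courcelle}. For such classes the statement about fans in Corollary~\ref{cor:width} is also known \cite[Theorem 17]{DEKOP}. Lemmas~\ref{lem:short} and~\ref{lem:spy} take the classification beyond minor-closed classes. The rank in Section~\ref{sec:upper} is the batched splitter game of \cite{GPSST}, and Lemmas~\ref{lem:rank} and~\ref{lem:describe} adapt Theorems 4.1 and 1.8 there. That paper concerns model checking and leaves open whether its formulas can be computed in elementary time. Our procedure computes them only up to equivalence on bounded treewidth.

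\medskip\noindent{\em Further Directions}\; A natural next case is that of classes closed only under induced subgraphs, which may be dense without containing all graphs. It would also be good to know the exact complexity within the elementary case, for instance on boards of pathwidth $k$. Finally, the valid formulas over planar boards and over finite planar boards form two different decidable logics, and one may ask for natural proof systems for them.

\begin{thebibliography}{99}

\bibitem{AignerFromme}
Aigner, M., Fromme, M.: A game of cops and robbers. Discrete Applied Mathematics \textbf{8}, 1--12 (1984)

\bibitem{vBL}
van Benthem, J., Liu, F.: Graph games and logic design. In: Knowledge, Proof and Dynamics, pp. 125--146. Springer (2020)

\bibitem{BS}
Blackburn, P., Seligman, J.: Hybrid languages. Journal of Logic, Language and Information \textbf{4}, 251--272 (1995)

\bibitem{tCF}
ten Cate, B., Franceschet, M.: On the complexity of hybrid logics with binders. In: CSL 2005. LNCS, vol.~3634, pp. 339--354 (2005)

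\bibitem{ChenLi}
Chen, Q., Li, D.: Logic of the hide and seek game: Characterization, axiomatization, decidability. arXiv:2305.16021 (2023)

\bibitem{Courcelle}
Courcelle, B.: The monadic second-order logic of graphs II: Infinite graphs of bounded width. Mathematical Systems Theory \textbf{21}, 187--221 (1989)

\bibitem{DEKOP}
Dabrowski, K.K., Eagling-Vose, T., K\"ohler, N., Ordyniak, S., Paulusma, D.: Bounding width on graph classes of constant diameter. arXiv:2505.19926 (2025)

\bibitem{EF}
Ebbinghaus, H.D., Flum, J.: Finite Model Theory. Springer, second edn. (1999)

\bibitem{Boas}
van Emde Boas, P.: The convenience of tilings. In: Complexity, Logic, and Recursion Theory, pp. 331--363. Marcel Dekker (1997)

\bibitem{Eppstein}
Eppstein, D.: Diameter and treewidth in minor-closed graph families. Algorithmica \textbf{27}, 275--291 (2000)

\bibitem{FG}
Frick, M., Grohe, M.: Deciding first-order properties of locally tree-decomposable structures. Journal of the ACM \textbf{48}, 1184--1206 (2001)

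\bibitem{Gaifman}
Gaifman, H.: On local and non-local properties. In: Proceedings of the Herbrand Symposium, pp. 105--135. North-Holland (1982)

\bibitem{GPSST}
Gajarsk\'y, J., Pilipczuk, M., Soko{\l}owski, M., Stamoulis, G., Toru\'nczyk, S.: Elementary first-order model checking for sparse graphs. In: LICS 2024. Full version: arXiv:2401.16230

\bibitem{GJL}
G\"oller, S., Jung, J.C., Lohrey, M.: The complexity of decomposing modal and first-order theories. ACM Transactions on Computational Logic \textbf{16} (2015)

\bibitem{KrizThomas}
K\v{r}\'{\i}\v{z}, I., Thomas, R.: Clique-sums, tree-decompositions and compactness. Discrete Mathematics \textbf{81}, 177--185 (1990)

\bibitem{LGLT}
Li, D., Ghosh, S., Liu, F., Tu, Y.: A simple logic of the hide and seek game. Studia Logica (2023). doi:10.1007/s11225-023-10039-4

\bibitem{MSSW}
Mundhenk, M., Schneider, T., Schwentick, T., Weber, V.: Complexity of hybrid logics over transitive frames. arXiv:0806.4130 (2008)

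\bibitem{Rabin}
Rabin, M.O.: Decidability of second-order theories and automata on infinite trees. Transactions of the AMS \textbf{141}, 1--35 (1969)

\bibitem{RS}
Robertson, N., Seymour, P.D.: Graph minors XX: Wagner's conjecture. Journal of Combinatorial Theory B \textbf{92}, 325--357 (2004)

\bibitem{RST}
Robertson, N., Seymour, P.D., Thomas, R.: Quickly excluding a planar graph. Journal of Combinatorial Theory B \textbf{62}, 323--348 (1994)

\bibitem{Robinson}
Robinson, R.M.: Undecidability and nonperiodicity for tilings of the plane. Inventiones Mathematicae \textbf{12}, 177--209 (1971)

\bibitem{Schmitz}
Schmitz, S.: Complexity hierarchies beyond elementary. ACM Transactions on Computation Theory \textbf{8} (2016)

\bibitem{Seese}
Seese, D.: The structure of the models of decidable monadic theories of graphs. Annals of Pure and Applied Logic \textbf{53}, 169--195 (1991)

\bibitem{Thomas}
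Thomas, W.: Languages, automata, and logic. In: Handbook of Formal Languages, vol.~3, pp. 389--455. Springer (1997)

\end{thebibliography}

\appendix

\section*{Appendix A: Proof for Lemma~\ref{lem:rabin}}

\begin{proof}
A {\em code} is a labelling of the infinite binary tree of the following kind. Some nodes, at least one, are {\em state nodes}. Each carries a colour from $\{0,\dots,k\}$ and truth values for $Rxx$ and for the unary predicates of $\alpha$. Some other nodes are {\em edge nodes}. Each carries two distinct colours and one or both of the directions between them. The {\em ends} of an edge node are its closest ancestors that are state nodes of these two colours. We require that they exist, and that different edge nodes have different pairs of ends.

A code describes a model on its state nodes. Its board has treewidth at most $k$: as the bag of a node, take the closest state node of each colour at or above it.

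Conversely, consider a finite or countable model with a tree decomposition of width at most $k$, whose tree we may take to be countable and rooted. Colour the states from the root downwards so that the colours within each bag are distinct. Replace each node of the decomposition by a path. The path first lists the states for which this node has the topmost bag, and then the edges for which it has the topmost bag containing both ends. Continue the path by a ray of unlabelled nodes, hang the children off this ray, and fill up with unlabelled nodes. An end of an edge belongs to all bags between its own listing and that of the edge, so no other state of its colour is listed in between. Hence we have a code for the model.

Being a code, the relations of the described model, and the incidence relation of its board are first-order definable from the labels and the tree order. The definitions have bounded alternation depth and length polynomial in $k+|\alpha|$. Finiteness of a set of nodes is MSO-definable in the binary tree. Since both vertices and edges are nodes, we can also say that every finite subgraph of the board satisfies the fixed sentence defining $\C$.

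So each of the two questions becomes an MSO sentence about the binary tree. Its length is polynomial in $k+|\alpha|$, and its alternation depth exceeds that of $\alpha$ by at most a constant depending on $\C$. Such sentences are decidable by Rabin's theorem \cite{Rabin}. The automata construction costs a fixed number of exponentials for each quantifier block of a prenex form \cite{Thomas}, which gives both time bounds.\qed
\end{proof}

\section*{Appendix B: Proof for Lemma~\ref{lem:gaifman}}

\begin{proof}
We follow the proof of Gaifman's theorem in \cite{EF} and count quantifiers. Let $d_0=g_0=0$, $d_{j+1}=7d_j+3$ and $g_{j+1}=g_j+q+d_{j+1}$. Then $d_q\le\rho$ and $g_q\le q'$. In the $q$-round game, Duplicator ensures that, with $j$ rounds left, the chosen tuples satisfy
\[
\fA_{d_j}(\bar a)\equiv_{g_j}\fB_{d_j}(\bar b).
\]
This is trivial for the empty tuples, and for $j=0$ it means that she has won.

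Suppose that $j+1$ rounds are left, put $d=d_j$, and by symmetry let Spoiler choose $a\in\fA$. Call an element of either structure {\em good} if its pointed $d$-ball is $\equiv_{g_j}$-equivalent to $\fA_d(a)$. This is expressed by a formula of quantifier rank at most $g_j+d$ that depends only on the $d$-ball. In particular, it depends only on the local type.

{\em Case 1: $a$ is within distance $2d+1$ of $\bar a$.} Duplicator answers with the element $b$ given by her strategy on the $d_{j+1}$-neighbourhoods. These neighbourhoods, with $a$ and $b$ also distinguished, are equivalent up to rank $g_{j+1}-1\ge g_j+d_{j+1}$. So $b$ is within distance $2d+1$ of $\bar b$. The $d$-neighbourhoods of $\bar aa$ and $\bar bb$ lie inside the larger ones and are defined there with $d$ quantifiers. Hence they are $\equiv_{g_j}$-equivalent.

{\em Case 2: $a$ is at distance above $2d+1$ from $\bar a$.} By composing strategies on disjoint unions, any good $b$ at distance above $2d+1$ from $\bar b$ is a correct answer. Suppose that there is none. Call a set {\em scattered} if its elements are good and have pairwise distances above $4d+2$. Let $k$ be the largest size of a scattered set in $\fB$. Each element of such a set is within distance $2d+1$ of an entry of $\bar b$, and no entry serves two of them. So $k<q$, and by the hypothesis $\fA$ has no scattered set of size $k+1$.

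Consider two statements about a tuple:
\begin{itemize}
\item[(i)] some scattered set of size $k$ lies within distance $2d+1$ of it;
\item[(ii)] some good element has distance above $2d+1$ and at most $6d+3$ from it.
\end{itemize}
Both have quantifier rank at most $g_{j+1}$ and are evaluated correctly in the $d_{j+1}$-neighbourhood of the tuple. So $\bar a$ and $\bar b$ agree on them. Statement (i) holds for $\bar b$, and hence for $\bar a$. Since $a$ cannot be added to the scattered set that witnesses this, it is within distance $4d+2$ of one of its elements. Thus $a$ witnesses (ii) for $\bar a$. Then (ii) holds for $\bar b$, a contradiction.\qed
\end{proof}

\end{document}
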